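# The Value of More Users in Distributed K-means++ Initialization: A Tight Bound for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A single run of K-means++ has worst-case approximation ratio $\Theta(\log K)$. We determine how much this improves when $m$ users run K-means++ independently and a server, which sees nothing but their seeds, must return $K$ centers. Without any separation or balance assumption, the best possible ratio is $\Theta(1+\log(K)/m)$. It is attained by a polynomial-time voting rule that fails with probability exponentially small in $m$ and tolerates a constant fraction of corrupted users. Hence $\Theta(\log K)$ users are necessary and sufficient for a constant-factor initialization. The rule uses the order in which the seeds were drawn, and this is unavoidable: a server that ignores the order has ratio $\Omega(\log K/\log m)$, and needs $K^{\Omega(1)}$ users for the same guarantee. The main step of the proof shows that independent runs of K-means++, viewed in continuous time, stay synchronized up to a constant factor on every distribution.**

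***Index Terms*—distributed clustering, client-server, K-means++, approximation ratio, minimax lower bounds**

## I. Introduction

Center-based clustering methods, such as Lloyd's algorithm [1], improve a set of $K$ centers locally, so their output depends on where they start. The standard starting point is K-means++ [2], which draws $K$ *seeds* one at a time, each with probability proportional to its squared distance from the earlier ones (Algorithm 1). Its expected cost is within a factor $\mathcal O(\log K)$ of the optimum. This factor is tight, and on some instances it remains even for the best of polynomially many restarts [3].

Experiments suggest that distributed methods, in which every user draws its own centers, depend less on initialization [4]–[6]. Armacki and Kar [7] proposed a model for studying this effect. Each of $m$ users runs K-means++ and sends its $K$ seeds to a server, which combines them into $K$ centers. For $K$ bounded, equally represented and well-separated populations, they proved that the chance of missing a population decays exponentially in $m$. With the server routines they discuss, the required separation is at least of order $\sqrt{mK}$ times the cluster radius. This leaves open how much additional users help on general data, where the logarithmic loss of K-means++ has to be overcome.

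**Literature review.** Two lines of work are relevant.

*a) Distributed clustering:* Clustering the centers of several independent runs is an old heuristic [8]. The one-shot guarantees in [7], [9] require separation. Without separation, constant-factor and $(1+\epsilon)$-approximations are known when users compute and send weighted summaries [10]–[12]. Those protocols tell the server how much data each point represents. In the model of [7] the server has no such information, and it cannot evaluate the cost of a candidate solution.

*b) Guarantees for K-means++:* The constant in [2] was improved in [13], and the exact leading constant was found in [14]. The logarithm disappears if one draws $(1+\Omega(1))K$ seeds [13], [15]–[17], oversamples in several coordinated rounds [18], or adds local search [19]. It also disappears, with constant probability, if $K$ is chosen at random [20]. To return a prescribed number $K$ of centers, all these approaches need further access to the data.

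**Contributions.** We determine the best approximation ratio in the model of [7], up to an absolute constant, for all $K$ and $m$. Theorem 1 gives a server with ratio $\mathcal O(1+\log(K)/m)$ for every distribution in every dimension. Theorem 2 shows that no server does better. It also shows that servers which treat the seeds as unordered sets, including the one in [7], need exponentially more users to reach a constant ratio. The main new tool is a synchronization property of K-means++ (Lemma 3), which lets the position of a seed in a list stand in for the missing weights.

**Paper organization.** Section II gives the model and Section III the server's rule. Section IV contains the results and their proofs, and Section V lists what remains open.

**Notation.** We write $[m]=\{1,\dots,m\}$, $d(x,\mathcal C)=\min_{c\in\mathcal C}\|x-c\|$, and $B(x,r)$ for a closed Euclidean ball. Superscripts index users, and logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line.

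## II. Problem Setup

Let $K\ge2$, and let the data follow a distribution $P$ on $\mathbb R^p$. For a finite set $\mathcal C$ and a Borel set $V$, define
$$\phi(V,\mathcal C)=\int_V d(x,\mathcal C)^2\,dP(x),\qquad \phi(\mathcal C)=\phi(\mathbb R^p,\mathcal C),\qquad \phi^*=\min_{|\mathcal C|\le K}\phi(\mathcal C).$$

**Assumption 1.** *$P$ has a finite second moment, and its support has more than $K$ points.*

Assumption 1 says only that $0<\phi^*<\infty$. We fix an optimal set $\mathcal M^*$ of $K$ centers.

**Assumption 2.** *Each of $m\geq1$ users runs Algorithm 1 on $P$, independently of the others. User $i$ sends the list $(c^i_1,\dots,c^i_K)$ to the server.*

Assumption 2 holds exactly when the users share a finite dataset with empirical distribution $P$. Corollary 1 treats users who hold separate IID samples.

> **Algorithm 1** K-means++ [2]
> 1. Draw $c_1\sim P$ and set $\mathcal C_1=\{c_1\}$.
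> 2. For $j=2,\dots,K$, draw $c_j$ from $d(x,\mathcal C_{j-1})^2\,dP(x)/\phi(\mathcal C_{j-1})$ and set $\mathcal C_j=\mathcal C_{j-1}\cup\{c_j\}$.

**Definition 1.** *A* server rule *is a possibly randomized map from the $m$ lists to a set $\widetilde{\mathcal C}$ of at most $K$ points. It is* order-blind *if it depends on each list only through the set of its entries. The* minimax ratio *is*
$$\mathcal R(K,m)=\inf_{\text{rules}}\ \sup_{p,\,P}\ \mathbb E[\phi(\widetilde{\mathcal C})]/\phi^*.$$

## III. Proposed Method

The server reads all lists in parallel. After reading $j$ entries of each, it places centers in the regions that most users have visited. It stops when this calls for more than $K$ centers. Let $\mathcal C^i_j=\{c^i_1,\dots,c^i_j\}$.

**Definition 2.** *The* voting radius *$\rho_j(x)$ is the smallest $r$ such that $d(x,\mathcal C^i_j)\le r$ for at least $0.9m$ users. The* net *$\mathcal N_j$ is obtained by scanning all $mK$ received points in order of increasing $\rho_j$, and keeping $x$ if its distance from every point kept so far exceeds $20\rho_j(x)$.*

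> **Algorithm 2** Voting on ordered seeds
> 1. Compute $\mathcal N_1,\dots,\mathcal N_K$. If all have at most $K$ points, set $j=K+1$ and **return** $\widetilde{\mathcal C}=\mathcal N_K$.
> 2. Otherwise, let $j$ be the first index with $|\mathcal N_j|>K$. Choose a $K$-point set $\mathcal S\subset\mathcal N_j$ that contains, for each point of $\mathcal N_{j-1}$, a nearest point of $\mathcal N_j$.
> 3. For each $x\in\mathcal S$, collect one seed from every set $\mathcal C_j^i\cap B(x,\rho_j(x))$ that is nonempty. Let $\widehat x$ be the collected seed that needs the smallest radius to enclose more than $m/2$ collected seeds, counted with multiplicity.
> 4. **Return** $\widetilde{\mathcal C}=\{\widehat x:x\in\mathcal S\}$.

The rule runs in time polynomial in $m$, $K$ and $p$. Its building blocks are classical. Greedy selection by radius appears in [21], [22], and combining two solutions on either side of $K$ appears in [23]. The robust center in Step 3 is the one used in [24].

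The function $\rho_j$ is 1-Lipschitz in $x$ and nonincreasing in $j$. By construction,
$$\|x-y\|>20\max\{\rho_j(x),\rho_j(y)\}\quad\text{for distinct }x,y\in\mathcal N_j. \tag{1}$$
In particular, the balls $B(x,\rho_j(x))$, $x\in\mathcal N_j$, are disjoint. Hence $|\mathcal N_1|=1$, and Step 2 is well defined.

Every $y\in\mathbb R^p$ is within $\rho_j(y)$ of a received point, whose voting radius is at most $2\rho_j(y)$. Therefore, for every $j\in[K]$,
$$d(y,\mathcal N_j)\le41\rho_j(y). \tag{2}$$
Now let $j$ be the index chosen by Algorithm 2. Applying (2) twice, and using $\|\widehat x-x\|\le\rho_j(x)$ and the Lipschitz property, we get
$$d(y,\widetilde{\mathcal C})\le C\rho_{j-1}(y)\quad\text{for all }y\in\mathbb R^p. \tag{3}$$
For $j=K+1$, this is just (2).

## IV. Theoretical Analysis

As in the exponential race of [13], we embed K-means++ in continuous time. The first seed arrives at time $0$. When the current set is $\mathcal C$, new seeds arrive with intensity $d(x,\mathcal C)^2\,dP(x)\,dt$. We let the process continue beyond $K$ seeds. Write $\mathcal C(t)$ for the set at time $t$, $N(t)$ for its size, and $T_j$ for the arrival time of the $j$-th seed. The first $K$ seeds have the law of Algorithm 1, and $T_{K+1}<\infty$ almost surely. The server does not observe the times.

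We use the following standard coupling several times. If disjoint regions receive seeds at rates bounded below (above) by given constants, their arrivals contain (are contained in) independent Poisson processes with those rates, for as long as the bounds hold.

We also need two facts about a set $V$ of mass $w=P(V)>0$ and a point $\mu$. Put $\psi=\phi(V,\{\mu\})$.

**(F1)** *If $wr^2\ge8\psi$, then while the open ball of radius $r$ about $\mu$ has no seed, it receives one at rate at least $wr^2/8$.*

Indeed, by Markov's inequality, mass at least $w/2$ lies within $r/2$ of $\mu$. This mass is at distance at least $r/2$ from all seeds.

**(F2)** *Given that the next seed $c$ falls in $V$, we have $\mathbb E[\phi(V,\mathcal C\cup\{c\})]\le8\psi$.*

This is [2, Lemma 3.2], whose proof we recall. Let $g(c)=\phi(V,\{c\})$. The new cost is at most $\min\{g(c),\phi(V,\mathcal C)\}$, and $w\,d(c,\mathcal C)^2\le2g(c)+2\phi(V,\mathcal C)$. So the expectation is at most $(4/w)\int_Vg\,dP\le8\psi$. For the first seed it is at most $2\psi$.

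Counting seeds that land in an already covered cluster is a familiar device [2], [13]. We need a bound on the whole distribution of this count.

**Lemma 1.** *Let $V_1,\dots,V_k$ be disjoint Borel sets and $\mu_1,\dots,\mu_k$ be points. Put $\psi_a=\phi(V_a,\{\mu_a\})$ and $\Psi=\sum_a\psi_a$. The number $W(t)$ of seeds that arrive by time $t$ in a set $V_a$ already containing a seed is stochastically dominated by a Poisson variable of mean $8t\Psi$.*

*Proof.* Treat the complement of $\bigcup_aV_a$ as one more set, and generate the process as follows. Each set holds an independent $\mathrm{Exp}(1)$ threshold. It receives a seed when the time integral of its cost reaches the threshold. The location of the seed is then drawn, the integral is reset, and a fresh threshold is drawn.

Let $y$ be the cost of $V_a$ just after its $l$-th seed, and let $E$ be the fresh threshold. Costs never increase, so the wait for the next seed in $V_a$ is at least $E/y$. Condition on everything drawn before the location of the $l$-th seed. By (F2) and Jensen's inequality,
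$$\mathbb P(E/y>s)=\mathbb E[e^{-sy}]\ge e^{-8\psi_as}.$$
By quantile coupling, we can therefore generate $\xi_{a,l}\le E/y$ whose conditional law is exactly exponential with rate $8\psi_a$.

Fill in the entries that are never generated with independent variables of the same laws. Then all the $\xi_{a,l}$ are independent. To see this, take a finite product of bounded functions of distinct entries, and replace each factor not yet generated by its mean. The result is a bounded martingale, because the index of the next entry is known before that entry is drawn.

The contribution of $V_a$ to $W(t)$ is at most $\max\{l\geq0:\xi_{a,1}+\dots+\xi_{a,l}\le t\}$. These are independent Poisson variables with means $8t\psi_a$. □

The server's balls may cross the boundaries of optimal clusters, so we also need a count that does not refer to boundaries.

**Definition 3.** *A seed $c\in\mathcal C$ is* redundant *in $\mathcal C$ if another seed of $\mathcal C$ lies within distance $10\,d(c,\mathcal M^*)$ of it.*

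**Lemma 2.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge0$ simultaneously, $\mathcal C(t)$ has at most $Ct\phi^*/\delta^2$ redundant seeds.*

*Proof.* Put $h(x)=20\,d(x,\mathcal M^*)$ and $b(x)=P(B(x,h(x)))$. Call a seed $c$ *isolated* if all earlier seeds are farther than $2h(c)$ from it. Call a seed *bad* if it is not isolated, or if it lies in $B(c,h(c))$ for an earlier isolated seed $c$.

Two seeds $c,c'$ that are not bad satisfy $\|c-c'\|>\max\{h(c),h(c')\}$. Hence the balls $B(c,h(c)/2)$ around such seeds are disjoint, and such a seed is redundant only if its ball contains a bad seed. So the number of redundant seeds is at most twice the number of bad ones.

Bad seeds arrive at rate at most
$$H=4\int h^2\,dP+\sum_{c\text{ isolated}}h(c)^2b(c).$$
Fix $x$. While $d(x,\mathcal C(t))>2h(x)$, the ball $B(x,h(x))$ is empty and receives seeds at rate at least $b(x)d(x,\mathcal C(t))^2/4$. The integral of its rate up to its first seed has mean at most one. Thus
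$$b(x)\,\mathbb E\int_0^\infty d(x,\mathcal C(t))^2\,\mathbf 1\{d(x,\mathcal C(t))>2h(x)\}\,dt\le4 .$$
Multiply by $h(x)^2$, integrate against $P$, and add the contribution of the first seed. This gives $\mathbb E[H]\le(4+4+1)\int h^2dP=3600\,\phi^*$.

Let $H_0=7200\,\phi^*/\delta$, so that $\mathbb P(H>H_0)\le\delta/2$. Until the running value of $H$ exceeds $H_0$, the bad arrivals are contained in a Poisson process $\Pi$ of rate $H_0$. Since $\Pi(t)/t$ is a reverse martingale, Doob's inequality gives $\mathbb P(\sup_{t>0}\Pi(t)/t>2H_0/\delta)\le\delta/2$. □

The next lemma is the main step. It implies that a run is unlikely to have more seeds than an independent run that has been given a large constant factor more time. There is no additive error in the count, which matters because a single missing center can change the cost by an unbounded factor.

**Lemma 3.** *There is an absolute constant $\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ and $t>0$, there is a deterministic integer $J(t)$ such that*
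$$N(\epsilon t)\le J(t)\quad\text{and}\quad N(t/\epsilon)\ge\min\{J(t),K+1\},$$
*except with probability at most $C\min\{\sqrt\epsilon,\,1/(t\phi^*)\}$.*

*Proof.* Take $\epsilon_0\le400^{-2}$. Scaling the data by $\sqrt t$, we may assume $t=1$.

*Step 1: a reference clustering.* Let $\mathcal M=\{\mu_1,\dots,\mu_k\}$ minimize $\phi(\mathcal M)+|\mathcal M|$ over nonempty sets of at most $K$ points. Let $V_a$ be its Voronoi cells, with masses $w_a$ and costs $\psi_a$. Put $\Psi=\sum_a\psi_a\ge\phi^*$. By optimality,
$$\phi(\mathcal C)\ge\Psi+k-|\mathcal C|\quad\text{whenever }1\le|\mathcal C|\le K. \tag{4}$$

If $k\ge2$, let $\mu_{\nu(a)}$ be a nearest other center to $\mu_a$, at distance $\delta_a$, and put $L_a=w_a\delta_a^2+\psi_a$. Serving $V_a$ from $\mu_{\nu(a)}$ costs at most $2L_a$, so (4) gives $L_a\ge1/2$. Define
$$u(L)=|\{a:L_a\le L\}|,\qquad\Gamma=\max_{L\ge0}u(L)e^{-L}.$$
If $k=1$, set $\Gamma=0$. In both cases, let $G=\Psi+\Gamma\geq\phi^*$ and $\bar J=k+\lfloor\Psi\rfloor$.

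*Step 2: the count at time $1/\epsilon$.* Let $D(s)=(\bar J-N(s))_+$ if $N(s)\le K$, and $D(s)=0$ otherwise.

Suppose $k\ge2$. The open balls of radius $\delta_a/2$ about the $\mu_a$ are disjoint. An index with $w_a\delta_a^2<32\psi_a$ has $\psi_a\ge L_a/33\ge1/66$, so there are at most $66\Psi$ such indices. For every other index, (F1) shows that its ball, while empty, receives a seed at rate at least $L_a/33$. The number of these balls still empty at time $66$ is therefore dominated by a sum $X$ of independent Bernoulli variables with
$$\mathbb E[X]\le\sum_ae^{-2L_a}=\int_0^\infty2u(L)e^{-2L}\,dL\le2\Gamma .$$
So $D(66)$ is dominated by $\lfloor67\Psi\rfloor+X$. For $k=1$ this holds with $X=0$.

By (4), seeds arrive at rate at least $D(s)$, and each arrival lowers a positive $D$ by at least one. After time $66$, $D$ is thus dominated by a population whose members die independently at rate one. It follows that $D(1/\epsilon)$ is dominated by a sum of independent Bernoulli variables with total mean at most
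$$67Ge^{66-1/\epsilon}\le\epsilon G .$$

*Step 3: the choice of $J$.* We have $N(\epsilon)=k-U+W$, where $U$ is the number of cells that are empty at time $\epsilon$. By Lemma 1, $W$ is dominated by a Poisson variable of mean $8\epsilon G$.

If $G\le\epsilon^{-1/2}$, take $J=k$. Both claimed inequalities hold when $W=D(1/\epsilon)=0$. This fails with probability at most $9\epsilon G\le9\min\{\sqrt\epsilon,1/G\}$, as required.

If $G>\epsilon^{-1/2}\ge400$, take $J=\bar J-\lceil G/100\rceil$. It now suffices to bound the failure probability by $C/G$. By Chebyshev's inequality, $W$ and $D(1/\epsilon)$ are both at most $G/100$, except with probability $C/G$. This gives the second claimed inequality. It also gives the first, provided that
$$U+\Psi\ge G/40. \tag{5}$$

*Step 4: proof of (5).* We may assume $\Gamma>G/2>\Psi$, since otherwise (5) is immediate. Let $L\ge1/2$ attain the maximum defining $\Gamma$, and put $u=u(L)=\Gamma e^L$.

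The graph with edges $\{a,\nu(a)\}$ has at most one cycle per component, so it is 3-colorable. Hence there is a set $A\subset\{a:L_a\le L\}$ with $|A|\ge u/3$ and $\nu(A)\cap A=\emptyset$. Merge each cell $V_a$, $a\in A$, into $V_{\nu(a)}$. This produces $|\nu(A)|$ groups, of total cost at most $\Psi+2uL\le4uL$.

Let $s=1/(1000L)$, and apply Lemma 1 to the groups at time $s$. The Poisson mean is at most $0.032u$. So, except with probability $C/u$, the groups contain at most $|\nu(A)|+u/12$ seeds at time $s$. They consist of $|A|+|\nu(A)|\le2u$ cells, of which at least $u/4$ are then empty.

A cell that is empty at time $s$ and has cost above $4/s$ had arrival rate above $4/s$ throughout $[0,s]$. The number of such cells in the groups is dominated by $\mathrm{Bin}(2u,e^{-4})$. It is therefore at most $u/12$, except with probability $C/u$.

This leaves at least $u/6$ cells that are empty at time $s$ and have arrival rate at most $4000L$ from then on. Conditionally on the process up to time $s$, $U$ dominates a binomial variable with mean at least
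$$(u/6)e^{-4000L\epsilon}\ge(u/6)e^{-L}=\Gamma/6\ge G/12 .$$
By Chebyshev's inequality, $U\ge G/40$ except with probability $C/G$. Since $u\ge G/2$, the total failure probability is at most $C/G$. □

The failure probability in Lemma 3 is summable over geometrically increasing times. This allows us to control all positions in a list at once, with no dependence on $K$.

From now on, $\mu_a,V_a,w_a,\psi_a$, for $a\in[K]$, refer to the optimal set $\mathcal M^*$. Let $Y_a$ be the cost of $V_a$ just after it receives its first seed, with $Y_a=0$ if it never does.

**Lemma 4.** *Let $\epsilon$ be below a small enough absolute constant, and put $s_0=\epsilon^2/\phi^*$. There are deterministic times $t_2,\dots,t_{K+1}\ge s_0$ such that, with probability at least $1-C\epsilon^{1/3}$, a run satisfies the following for all $j\in\{2,\dots,K+1\}$:*

*(a) $\sum_aY_a\le\phi^*/\epsilon$;*

*(b) if $t_j>s_0$, then $T_j>\epsilon t_j/2$;*

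*(c) $\mathcal C_j$ has at most $Q_j$ redundant seeds, where $Q_j=Ct_j\phi^*/\epsilon^2$ if $t_j>s_0$, and $Q_j=0$ otherwise.*

*Proof.* By (F2) and Markov's inequality, (a) fails with probability at most $8\epsilon$.

Apply Lemma 3 at all times $s_l=2^ls_0$, $l\ge0$. The total failure probability is at most
$$C\sum_{l\ge0}\min\{\sqrt\epsilon,\,2^{-l}\epsilon^{-2}\}\le C\epsilon^{1/3}.$$
Let $t_j$ be the smallest $s_l$ with $J(s_l)\ge j$. It exists, since otherwise Lemma 3 would give $\mathbb P(T_j>\epsilon s_l)\to1$, contradicting $T_j<\infty$. When none of these applications fails, (b) holds and $T_j\le t_j/\epsilon$.

Finally, apply Lemma 2 with $\delta=\epsilon^{1/3}$. It bounds the number of redundant seeds in $\mathcal C_j$ by $Ct_j\phi^*\epsilon^{-5/3}$. For $t_j=s_0$ this equals $C\epsilon^{1/3}$, which is less than one. This proves (c). □

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is an absolute constant $C$ such that, for every $\lambda\ge1$, the output of Algorithm 2 satisfies*
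$$\mathbb P\left(\phi(\widetilde{\mathcal C})>C\lambda\Big(1+\frac{\log K}{m}\Big)\phi^*\right)\le\lambda^{-m/1200}.$$
*This remains true if an adversary who sees all the lists replaces up to $m/100$ of them arbitrarily.*

Three comments precede the proof.

**Remark 1.** *For $m\ge\log K$ and $\lambda=e$, the server obtains a constant-factor solution with probability $1-e^{-\Omega(m)}$. Thus the exponential decay of the failure probability, found in [7] for separated populations, holds for arbitrary data once success means a constant-factor approximation.*

**Remark 2.** *Theorem 1 also applies to repeated runs on one machine. The best of $\mathrm{poly}(K)$ runs can have ratio $\Omega(\log K)$ [3]. In contrast, $\mathcal O(\log K)$ runs can be merged into a constant-factor solution with $K$ centers, without looking at the data again.*

**Remark 3.** *The constants are large and have not been optimized. They do not depend on the dimension, the cluster sizes or the spread of the data.*

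*Proof of Theorem 1.* Fix $\epsilon$ as in Lemma 4, and let $\beta=\log(1/\epsilon)+200\log(K)/m$.

*Step 1: two likely events.* Among $m$ independent events of probability at most $q$, more than $m/100$ occur with probability at most $2^mq^{m/100}$. We apply this twice to the original runs, before any corruption.

First, we require that at most $m/100$ runs violate the conclusion of Lemma 4.

Second, for $a\in[K]$ and $j\in\{2,\dots,K+1\}$, define $r_{a,j}$ by
$$w_ar_{a,j}^2=8\psi_a+16\beta/(\epsilon t_j).$$
By (F1), a run has $d(\mu_a,\mathcal C(\epsilon t_j/2))\ge r_{a,j}$ with probability at most $e^{-\beta}$. For each of the $K^2$ pairs $(a,j)$, we require that this happens in at most $m/100$ runs.

The two requirements fail with total probability at most
$$2^m(C\epsilon^{1/3})^{m/100}+K^22^me^{-\beta m/100}\le(C_1\epsilon)^{m/300}, \tag{6}$$
for an absolute constant $C_1$. Assume that both hold. The remaining argument is deterministic.

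Call a user *good* if its run satisfies Lemma 4 and its list is uncorrupted. At least $0.98m$ users are good. Let $j$ be the index chosen by Algorithm 2, and put $j'=\min\{j,K\}$ and $Q=Q_j$. Every good user has at most $Q$ redundant seeds in $\mathcal C^i_{j'}$. Below, redundancy always refers to this set.

*Step 2: a bound for every cluster.* Suppose $t_j>s_0$. By Lemma 4(b), good users have $\mathcal C^i(\epsilon t_j/2)\subset\mathcal C^i_{j-1}$. So at least $0.97m$ users have $d(\mu_a,\mathcal C^i_{j-1})<r_{a,j}$, and hence $\rho_{j-1}(\mu_a)\le r_{a,j}$. By (3),
$$w_a\,d(\mu_a,\widetilde{\mathcal C})^2\le C\psi_a+\frac{C\beta}{\epsilon t_j}\quad\text{for all }a\in[K]. \tag{7}$$

*Step 3: a better bound for most clusters.* Let $\bar Y_a=\frac1m\sum_{i\text{ good}}Y^i_a$, and define $r_a$ by $w_ar_a^2=200\bar Y_a+2\psi_a$. By Lemma 4(a), $\sum_aw_ar_a^2\le C\phi^*/\epsilon$. We claim that
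$$d(\mu_a,\widetilde{\mathcal C})\le41r_a\quad\text{for all but at most }200Q\text{ indices }a. \tag{8}$$

Say that a good user *serves* $a$ if it has a non-redundant seed $c$ in $V_a$. Any other seed at least as close to $\mu_a$ would lie within $2d(c,\mathcal M^*)$ of $c$. Thus $c$ is the user's unique nearest seed to $\mu_a$, and
$$w_a\|c-\mu_a\|^2\le2\phi(V_a,\mathcal C^i_{j'})+2\psi_a\le2Y_a^i+2\psi_a .$$
By Markov's inequality, at most $m/100$ good users serve $a$ with a seed farther than $r_a$ from $\mu_a$.

*Case $j=K+1$.* Each good user has at least $K-Q$ non-redundant seeds, and they lie in distinct cells. So all but at most $100Q$ indices $a$ are served by at least $0.97m$ users. For these indices $\rho_K(\mu_a)\le r_a$, and (2) gives (8).

*Case $j\le K$.* The balls $B_x=B(x,\rho_j(x))$, $x\in\mathcal S$, are disjoint. Call $x$ *spoiled* if more than $m/100$ good users have a redundant seed in $B_x$. At most $100Q$ points are spoiled.

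For unspoiled $x$, let $\sigma_x=\max\{\rho_j(x),d(x,\mathcal M^*)\}$. We show that $\|x-y\|>6\sigma_x$ for every other $y\in\mathcal S$. If not, (1) gives $\rho_j(x),\rho_j(y)<0.3\sigma_x$, so $\sigma_x=d(x,\mathcal M^*)$. At least $0.78m$ good users have both a seed $c\in B_x$ and a seed $c'\in B_y$. For each of them,
$$\|c-c'\|\le6.6\sigma_x\quad\text{and}\quad d(c,\mathcal M^*)\ge0.7\sigma_x,$$
so $c$ is redundant. This contradicts the assumption that $x$ is unspoiled.

The balls $B(x,3\sigma_x)$ around unspoiled points are therefore disjoint. There are at least $K-100Q$ of them, and each contains one or more of the $K$ optimal centers. Hence at least $K-200Q$ of them contain exactly one.

Let $B(x,3\sigma_x)$ contain only $\mu_a$. Any nearest optimal center to a point of $B_x$ lies within $2\sigma_x$ of that point, and hence within $3\sigma_x$ of $x$. So $B_x\subset V_a$. At least $0.88m$ of the seeds collected for $x$ come from good users. At least $0.87m$ of those are non-redundant, and at least $0.86m$ lie within $r_a$ of $\mu_a$.

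By the choice of $\widehat x$, the ball $B(\widehat x,2r_a)$ contains more than $m/2$ collected seeds. There are at most $m$ collected seeds, so one of those in this ball lies within $r_a$ of $\mu_a$. Thus $\|\widehat x-\mu_a\|\le3r_a$, which proves (8).

*Step 4: summation.* If $t_j=s_0$, then $Q=0$ and (8) has no exceptions. Otherwise we use (7) for the exceptional indices, and note that $Q/t_j=C\phi^*/\epsilon^2$. In both cases,
$$\phi(\widetilde{\mathcal C})\le2\phi^*+2\sum_aw_a\,d(\mu_a,\widetilde{\mathcal C})^2\le\frac{C\phi^*}{\epsilon}+\frac{CQ\beta}{\epsilon t_j}\le\frac{C}{\epsilon^4}\Big(1+\frac{\log K}{m}\Big)\phi^* .$$
Take $\epsilon=\lambda^{-1/4}/C_1$, enlarging $C_1$ if needed so that Lemma 4 applies. The theorem follows from (6). □

Because Theorem 1 tolerates corrupted lists, it extends to separate local datasets, with a sample size that does not grow with $m$.

**Corollary 1.** *Let Assumption 1 hold, and let the support of $P$ have diameter $\Delta<\infty$. Suppose each user runs K-means++ on its own $n\ge400K^2\Delta^2/\phi^*$ IID samples from $P$. Then Algorithm 2 gives $\phi(\widetilde{\mathcal C})\le C(1+\log(K)/m)\phi^*$ with probability at least $1-2e^{-m/1200}$.*

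*Proof.* Summing over the ordered choices of $K$ sample indices, the law of a user's list dominates the measure with density
$$\frac{n(n-1)\cdots(n-K+1)}{n^K}\ \mathbb E\prod_{l=1}^{K-1}\frac{d(c_{l+1},\mathcal C_l)^2}{\widehat\phi(\mathcal C_l)}$$
with respect to $P^K$, on lists of distinct points. Here $\widehat\phi$ is the empirical cost of a sample consisting of $c_1,\dots,c_K$ and $n-K$ IID points.

We have $\mathbb E[\widehat\phi(\mathcal C_l)]\le\phi(\mathcal C_l)\big(1+K\Delta^2/(n\phi^*)\big)$, and $\prod_lz_l^{-1}$ is convex on the positive orthant. By Jensen's inequality and $\Delta^2\ge\phi^*$, the density is at least $1-2K^2\Delta^2/(n\phi^*)\ge1-1/200$ times the density of Algorithm 1.

Each user can therefore be coupled, independently, with a run on $P$, so that the two lists differ with probability at most $1/200$. By Chernoff's bound, more than $m/100$ lists differ with probability at most $e^{-m/600}$. Apply Theorem 1 with $\lambda=e$. □

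The last result shows that the rate in Theorem 1 is optimal, and that it cannot be reached without the order of the seeds.

**Theorem 2.** *Under Assumption 2, for every server rule there is a distribution on $K+1$ points for which, with probability at least $1/2$,*
$$\phi(\widetilde{\mathcal C})\ge\frac{\log(K+1)}{16m}\,\phi^*.$$
*For every order-blind rule, the same holds with the factor $\log(K+1)/(8\log(6m))$. Moreover,*
$$\mathcal R(K,m)=\Theta\Big(1+\frac{\log K}{m}\Big).$$

*Proof.* Let $e_1,\dots,e_{K+1}$ be the standard basis of $\mathbb R^{K+1}$, let $\alpha\ge1$, and draw $\theta$ uniformly from $[K+1]$. Let $P_\theta$ give mass $1/Z$ to $e_\theta$ and mass $\alpha/Z$ to every other basis vector, where $Z=1+K\alpha$. Then $\phi^*\le2/Z$.

The open balls of radius $1/\sqrt2$ about the basis vectors are disjoint, so one of them contains no output center. Let $\widehat\theta$ be the first such index. If $\widehat\theta\ne\theta$, then $\phi(\widetilde{\mathcal C})\ge\alpha/(2Z)\ge\alpha\phi^*/4$. It suffices to show that $\mathbb P(\widehat\theta=\theta)\le1/2$ for the values of $\alpha$ chosen below. When a chosen value is less than one, the corresponding claim is trivial.

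*General rules.* Take $\alpha=\log(K+1)/(4m)$. On $P_\theta$, K-means++ is weighted sampling without replacement. A list is thus determined by the order of $K+1$ independent exponential variables, with rate $1$ at $\theta$ and rate $\alpha$ elsewhere.

Reveal all these variables to the server. The Kullback–Leibler divergence of their joint law from the law in which all rates equal $\alpha$ is $m(\alpha-1-\log\alpha)\le m\alpha$. Fano's inequality gives
$$\mathbb P(\widehat\theta=\theta)\le\frac{m\alpha+\log2}{\log(K+1)}\le\frac12,$$
since $\alpha\ge1$ implies $\log(K+1)\ge4$.

*Order-blind rules.* Take $\alpha=\log(K+1)/(2\log(6m))$. The server learns only which vector each user omitted. The omitted vector is $e_\theta$ with probability
$$\pi=\prod_{l=1}^K\frac{\alpha l}{\alpha l+1},\qquad\text{where}\qquad\frac1{K+1}\le\pi\le(K+1)^{-1/(2\alpha)}=\frac1{6m}.$$
The other vectors are equally likely to be omitted. Each message is therefore within total variation distance $\pi$ of the uniform law, which does not depend on $\theta$. Hence $\mathbb P(\widehat\theta=\theta)\le m\pi+1/(K+1)\le1/2$.

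*The minimax ratio.* The first claim and $\mathcal R(K,m)\ge1$ give the lower bound. For $m\ge2400$, the upper bound follows by integrating the tail in Theorem 1. For $m<2400$, the server can return the first user's seeds, whose expected cost is at most $8(\log K+2)\phi^*$ by [2]. □

The server of [7] clusters the union of the received sets, so it is order-blind whichever clustering routine it uses. By Theorem 2, it needs $K^{\Omega(1)}$ users to guarantee a constant ratio on general data, while Algorithm 2 needs $\mathcal O(\log K)$.

## V. Conclusion

When users send only their K-means++ seeds, $m$ users divide the logarithmic loss of K-means++ by $m$, down to a constant, and no server can do better. The guarantee needs no cluster structure, and its failure probability decays exponentially in $m$. Reaching this rate requires the order in which the seeds were drawn.

Three questions remain open. We do not know whether $\mathcal R(K,m)$ tends to one as $m/\log K\to\infty$. For order-blind rules we have proved only a lower bound. Finally, our results concern one-shot initialization, and do not cover the iterative methods of [4]–[6].

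## References

[1] S. Lloyd, "Least squares quantization in PCM," *IEEE Trans. Inf. Theory*, vol. 28, no. 2, 1982.

[2] D. Arthur and S. Vassilvitskii, "k-means++: The advantages of careful seeding," in *Proc. SODA*, 2007.

[3] T. Brunsch and H. Röglin, "A bad instance for k-means++," *Theoretical Computer Science*, vol. 505, 2013.

[4] P. A. Forero, A. Cano, and G. B. Giannakis, "Distributed clustering using wireless sensor networks," *IEEE J. Sel. Topics Signal Process.*, vol. 5, no. 4, 2011.

[5] A. Armacki, D. Bajović, D. Jakovetić, and S. Kar, "Distributed center-based clustering: A unified framework," *IEEE Trans. Signal Process.*, vol. 73, 2025.

[6] A. Armacki, H. Sharma, D. Bajović, D. Jakovetić, M. Chakraborty, and S. Kar, "Distributed gradient clustering: Convergence and the effect of initialization," arXiv:2603.20507.

[7] A. Armacki and S. Kar, "Toward understanding the improved robustness to initialization in distributed clustering."

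[8] P. S. Bradley and U. M. Fayyad, "Refining initial points for K-means clustering," in *Proc. ICML*, 1998.

[9] D. K. Dennis, T. Li, and V. Smith, "Heterogeneity for the win: One-shot federated clustering," in *Proc. ICML*, 2021.

[10] S. Guha, A. Meyerson, N. Mishra, R. Motwani, and L. O'Callaghan, "Clustering data streams: Theory and practice," *IEEE Trans. Knowl. Data Eng.*, vol. 15, no. 3, 2003.

[11] M.-F. Balcan, S. Ehrlich, and Y. Liang, "Distributed k-means and k-median clustering on general topologies," in *Proc. NeurIPS*, 2013.

[12] V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou, "Distributed algorithms for Euclidean clustering," arXiv:2603.08615, 2026.

[13] K. Makarychev, A. Reddy, and L. Shan, "Improved guarantees for k-means++ and k-means++ parallel," in *Proc. NeurIPS*, 2020.

[14] A. Reddy, "The exact approximation ratio of k-means++," arXiv:2611.14573, 2026.

[15] A. Aggarwal, A. Deshpande, and R. Kannan, "Adaptive sampling for k-means clustering," in *Proc. APPROX*, 2009.

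[16] D. Wei, "A constant-factor bi-criteria approximation guarantee for k-means++," in *Proc. NeurIPS*, 2016.

[17] H. Kaplan and D. Naori, "Tight bounds for k-median++ and improved bounds for k-means++," arXiv:2611.18544, 2026.

[18] B. Bahmani, B. Moseley, A. Vattani, R. Kumar, and S. Vassilvitskii, "Scalable k-means++," *Proc. VLDB Endowment*, 2012.

[19] S. Lattanzi and C. Sohler, "A better k-means++ algorithm via local search," in *Proc. ICML*, 2019.

[20] V. Rozhoň, "Randomizing the number of centers in k-means++," arXiv:2607.26202, 2026.

[21] J. Plesník, "A heuristic for the p-center problem in graphs," *Discrete Applied Mathematics*, vol. 17, 1987.

[22] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, vol. 32, no. 3, 2003.

[23] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation," *J. ACM*, vol. 48, no. 2, 2001.

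[24] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *JMLR*, vol. 17, 2016.
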